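\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\qed}{\hspace*{\fill}$\Box$\medskip}
\newenvironment{proof}[1][Proof]{\medskip\noindent{\bf #1:}\par}{\qed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent{\it #1}}

\begin{document}

\begin{titlepage}
\begin{center}
{\Large\bf Representing Bimatrix Games by Coalitional\\[2mm]
Congestion Games on Three Resources}\\[0.7cm]
Claude. Autonomous unpublished manuscript
\end{center}
\vspace*{\baselineskip}
\begin{center}{\bf Abstract}\end{center}
In a simple coalitional congestion game each coalition spreads its
members over a common set of parallel resources and minimizes their
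total cost. Linear costs make such a game a potential game. We show
that arbitrarily close to linear costs every finite two-player game
appears. Each bimatrix game is strategically equivalent to what remains,
after iterated deletion of strictly dominated strategies, of a game with
two coalitions of polynomial size and three resources, whose increasing
costs are uniformly within any given $\eps>0$ of linear functions. Two
resources do not suffice for this. They do suffice for the equilibria of
any bimatrix game to be the image of the equilibria of such a game. Hence
computing an exact mixed Nash equilibrium for two coalitions on two
resources, with costs given as tables, is PPAD-complete. With more
resources, every bimatrix game also arises from concave costs, with one
coalition facing a single agent.
\end{titlepage}

\section{Introduction}

The congestion games of Rosenthal \cite{Ros} are a very special class of
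games: by a theorem of Monderer and Shapley \cite{MS} they are, up to
isomorphism, the finite games with an exact potential. Fotakis et al.\
\cite{FKS} and Hayrapetyan et al.\ \cite{HTW} grouped the agents into
fixed coalitions, each minimizing the total cost of its members. The
result is a Coalitional Congestion Game (CCG). It is called simple if
every agent picks one resource from a common set.

Think of two carriers who divide their fleets among three parallel roads.
All trucks are alike, every road is open to both firms, and the delay on
a road depends only on the number of trucks using it. The firms differ
in nothing but the size of their fleets. One would expect such a game to
retain much of the structure of a congestion game.

Kuniavsky and Smorodinsky \cite{KS} studied how much is retained. They
proved that a simple CCG has a pure Nash equilibrium when no coalition
has more than two members. They also showed that, in the presence of a
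singleton and a pair, only linear costs give an exact potential. Their
Example 1 has two resources with concave costs, a singleton and a triple,
and it turns into matching pennies once dominated strategies are removed.
This leaves room for weaker positive results. Nearly linear or concave
costs might guarantee, say, an equilibrium with small support, or one
that is easy to compute. To settle this we ask which games can take the
place of matching pennies in their example.

Say that a CCG \emph{represents} a bimatrix game if iterated deletion of
strictly dominated strategies reduces it to that game, up to a positive
factor and to cost terms that a player cannot influence. We prove the
following for simple CCGs with two coalitions and strictly increasing
costs:

\begin{enumerate}
\item For every $\eps>0$, every bimatrix game is represented on three
resources, with costs uniformly within $\eps$ of linear functions. The
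coalition sizes are polynomial in the dimensions of the game and in
$1/\eps$ (Theorem \ref{three}).
\item Three is the least possible number: some $2\times3$ games have no
representation on two resources (Proposition \ref{nottwo}).
\item Every $m\times n$ game is represented on $m+1$ resources with
concave costs, where one coalition is a singleton (Theorem \ref{concave}).
\item The equilibria of any bimatrix game are the image of the equilibria
of a CCG on two resources with nearly linear costs (Theorem \ref{two}).
Computing an exact mixed equilibrium on two resources, with costs given
as tables, is therefore PPAD-complete (Theorem \ref{hard}).
\end{enumerate}

These results mark the limits of the known positive ones. Linear costs
yield an exact potential \cite{FKS}, and convex costs yield a pure
equilibrium in simple CCGs \cite{HTW}; see also \cite{TT,HKP}, where the
games are called integer-splittable. For linear costs, even
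player-specific ones, Harks and Timmermans \cite{HT} compute a pure
equilibrium in polynomial time.

The closest earlier result known to us is due to Milchtaich \cite{Mil13}.
He represents every finite game as a weighted network congestion game,
and also as a network congestion game with player-specific costs (see
also Monderer \cite{Mon}). His theorem covers any number of players, but
the network depends on the game. Neither of his two classes can represent
all games on parallel links, where both always have pure equilibria
\cite{Mil96}. Klimm and Warode \cite{KW} prove PPAD-completeness for
infinitely splittable flow, using player-specific costs and networks of
growing size. Bichler and Ghosh \cite{BG} prove it for discrete Colonel
Blotto games, in which payoffs depend on a comparison of the players'
allocations. In Theorems \ref{three}, \ref{two} and \ref{hard} the
network is fixed, and the cost of a resource is a function of its total
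load that is common to both players.

The model is set out in Section 2. Section 3 contains the representation
results, and Section 4 turns to mixed equilibria on two resources and to
their computation. The longer proofs are in the appendix.

\section{Model}

Throughout, a \emph{CCG} is a simple coalitional congestion game with two
coalitions. It is given by a finite set $R$ of resources, the numbers $d$
and $D$ of \emph{sub agents} in coalitions 1 and 2, and a non-negative,
strictly increasing cost function $P_r:\{1,\ldots,d+D\}\to\mathbb{R}$ for
each $r\in R$. As in the examples of \cite{KS}, we identify strategies
that differ only by a permutation of sub agents. A strategy of coalition
1 is then a vector $p\in\mathbb{Z}_{\ge0}^R$ with sum $d$, and a strategy
of coalition 2 is a vector $v\in\mathbb{Z}_{\ge0}^R$ with sum $D$. The
coalitions minimize
\[
K_1(p,v)=\sum_{r\in R}p_rP_r(p_r+v_r),\qquad
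K_2(p,v)=\sum_{r\in R}v_rP_r(p_r+v_r),
\]
where an unused resource contributes zero.

The costs are \emph{$\eps$-linear} if there are constants $b_r\ge0$ with
$|P_r(\ell)-(\ell+b_r)|\le\eps$ for all $r$ and $\ell$. They are
\emph{concave} if $P_r(\ell+1)-P_r(\ell)$ is non-increasing in $\ell$ for
every $r$.

An $m\times n$ \emph{bimatrix game} $(A,B)$ has rows $i=0,\ldots,m-1$ and
columns $j=0,\ldots,n-1$. The row player pays $A_{ij}$ and the column
player pays $B_{ij}$. Nash equilibria may be mixed unless we call them pure.

\begin{definition}
A CCG \emph{represents} $(A,B)$ if some sequence of deletions of
strategies, each strictly dominated by a pure strategy at the time of its
deletion, leaves exactly $m$ strategies $p^0,\ldots,p^{m-1}$ of coalition
1 and $n$ strategies $v^0,\ldots,v^{n-1}$ of coalition 2, and
\[
K_1(p^i,v^j)=\alpha A_{ij}+f_j,\qquad K_2(p^i,v^j)=\alpha B_{ij}+g_i
\qquad\forall i,j,
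\]
for some $\alpha>0$ and some real numbers $f_j,g_i$.
\end{definition}

Deleting a strictly dominated strategy changes neither the Nash nor the
correlated equilibria, and $\alpha$, $f_j$, $g_i$ do not affect
incentives. So a CCG that represents $(A,B)$ has exactly the pure, mixed
and correlated equilibria of $(A,B)$.

\section{CCG and Bimatrix Games}

A coalition feels a change in the cost of a resource once for each sub
agent it has there. A large coalition can thus be steered by changes that
hardly matter to a small one. The following variant of Example 1 in
\cite{KS} illustrates this.

\begin{example}\label{pennies}
Let $w\ge1$, $d=1$, $D=2w+1$ and $\gamma=2/(2w+1)$. There are two
identical resources, with $P(\ell)=\ell$ except that
$P(w+1)=w+1+\gamma$. Subtract $w+1$ from $K_1$ and $2w^2+3w$ from $K_2$.
The two most even strategies of coalition 2 give the costs
\begin{center}
\begin{tabular}{|c|c|c|}
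\hline
 & $(w+1,w)$ & $(w,w+1)$\\ \hline
$(1,0)$ & $1,\ 2$ & $\gamma,\ 3$\\ \hline
$(0,1)$ & $\gamma,\ 3$ & $1,\ 2$\\ \hline
\end{tabular}
\end{center}
Every other strategy costs coalition 2 at least $4$ and is dominated. So
this CCG represents matching pennies, although $\gamma\to0$ as
$w\to\infty$.
\end{example}

Our main result is that, with one more resource, every bimatrix game can
be obtained.

\begin{theorem}\label{three}
For every $m\times n$ game $(A,B)$ and every $\eps\in(0,1)$ there is a
CCG with three resources and $\eps$-linear costs that represents $(A,B)$.
Its coalition sizes are polynomial in $m$, $n$ and $1/\eps$. For rational
data it can be computed in time polynomial in the input length and $1/\eps$.
\end{theorem}

In the construction, coalition 2 is far larger than coalition 1 and uses
resources 1 and 2 equally, while coalition 1 uses them very unequally.
Change the two costs by $s+e$ and $s-e$. The term $e$ cancels for
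coalition 2 but matters to coalition 1. A much smaller term $s$ is
negligible for coalition 1 but matters to coalition 2. This gives
independent control of the two payoffs. Coalition 1 selects a row by the
way it splits between resources 1 and 2. Coalition 2 selects a column by
the number of sub agents it sends to resource 3, which is too expensive
for coalition 1. Since a resource sees only its total load, either
coalition could imitate a move of the other. The proof shows that all
such strategies are eventually dominated.

Is the third resource needed? It is, even if the costs may be far from linear.

\begin{proposition}\label{nottwo}
Suppose that $(A,B)$ has two rows and three columns whose six profiles
are all pure Nash equilibria. Then no CCG with at most two resources
represents $(A,B)$.
\end{proposition}

Convex costs cannot represent matching pennies on any number of
resources, since they guarantee a pure equilibrium \cite{HTW}. Does
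concavity impose a restriction of its own? It does not, even when a
single agent faces one coalition, as in Example 1 of \cite{KS}.

\begin{theorem}\label{concave}
Every $m\times n$ game is represented by a CCG with $m+1$ resources,
concave costs and $d=1$.
\end{theorem}

A singleton needs $m$ resources to have $m$ strategies, so for $d=1$ this
number is at most one above the minimum.

\section{CCG and Mixed Nash Equilibria}

Proposition \ref{nottwo} shows that games on two resources have some
special structure. This does not make their equilibria any easier to find.

\begin{theorem}\label{two}
For every $m\times n$ game $(A,B)$ and every $\eps\in(0,1)$ there are a
CCG with two resources and $\eps$-linear costs, a map from the strategies
of coalition 1 to the rows, and a map from the strategies of coalition 2
to the columns, such that the images of the Nash equilibria of the CCG
are exactly the Nash equilibria of $(A,B)$. The coalition sizes are
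polynomial in $m$, $n$ and $1/\eps$. For rational data the CCG and the
maps can be computed in time polynomial in the input length and $1/\eps$.
\end{theorem}

On two resources our construction leaves a large bilinear term in the
cost of coalition 2. We give each row and each column a twin for which
this term has the opposite sign, and add a game of matching pennies that
makes it vanish on average in every equilibrium. The use of matching
pennies to balance probabilities is borrowed from the reductions in
\cite{DGP,CDT}.

\begin{theorem}\label{hard}
Fix $\eps>0$, and consider CCGs with $\eps$-linear costs given as tables
of rational numbers.
\begin{enumerate}
\item With two resources, computing an exact Nash equilibrium is
PPAD-complete. The same holds without the restriction to $\eps$-linear costs.
\item With three resources, deciding whether there is more than one Nash
equilibrium is NP-hard.
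\end{enumerate}
\end{theorem}

\begin{proof}
Computing a Nash equilibrium of a rational bimatrix game is PPAD-complete
\cite{CDT}. A CCG on two resources is a $(d+1)\times(D+1)$ bimatrix game
of size polynomial in its tables, which gives membership. Theorem
\ref{two} gives hardness. Deciding whether a bimatrix game has more than
one Nash equilibrium is NP-hard \cite{GZ}, and the construction of
Theorem \ref{three} preserves the set of equilibria.
\end{proof}

These results concern exact equilibria. In an $\eps$-linear CCG, a pure
equilibrium of the nearby linear game leaves no coalition a gain of more
than $2\eps$ per sub agent. We do not know whether all games with three
or more players can be represented by simple games with as many
coalitions. Also, the games in Proposition \ref{nottwo} have ties, and we
do not know whether two resources can represent generic bimatrix games.

\appendix
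\section{Appendix - Omitted Proofs}

After adding a constant to $A$ and $B$ and scaling both by one positive
factor, we assume that all their entries lie in $[0,\frac14]$. Put
$E=\max\{3,\lceil1/\eps\rceil\}$. Costs that are $(1/E)$-linear are
positive, strictly increasing and $\eps$-linear.

The proofs of Theorems \ref{three} and \ref{two} both use two resources
with costs
\begin{equation}\label{costs}
P_1(\ell)=\ell+2d+\delta_1(\ell),\qquad P_2(\ell)=\ell+\delta_2(\ell),
\end{equation}
where $\delta_1,\delta_2$ are small functions on the integers. They rest
on the following computation.

\begin{lemma}\label{pair}
Let the coalitions place $(y,d-y)$ and $(W+z,W-z)$ sub agents on
resources 1 and 2. Put $x=y+z$, and define $s,e$ by
$\delta_1(W+x)=s+e$ and $\delta_2(W+d-x)=s-e$. On these two resources
coalitions 1 and 2 pay, respectively,
\begin{gather}
dW+d^2-dz+2yx+ds-(d-2y)e,\label{small}\\
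2W^2+3dW-(y+\tfrac d2)^2+z^2+(x+\tfrac d2)^2+2Ws+2ze.\label{large}
\end{gather}
\end{lemma}

\begin{proof}
The resources cost $W+x+2d+s+e$ and $W+d-x+s-e$. The weights $y$ and
$d-y$ give (\ref{small}). The weights $W+z$ and $W-z$ give
$2W^2+3dW+2z(x+\frac d2)+2Ws+2ze$. Finally,
$2z(x+\frac d2)=z^2+(x+\frac d2)^2-(y+\frac d2)^2$ because $y=x-z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
\step{The game.} Let
\[
d=10^4m^2n^2E,\qquad M=d^2,\qquad w=20n^2EM^2,\qquad D=9w.
\]
Resources 1 and 2 have the costs (\ref{costs}), and
$P_3(\ell)=\ell+6w+\delta_3(\ell)$. For each column $j$ let $w_j=4w+jM$.
The surviving strategies will be
\[
p^i=(i,\,d-i,\,0),\qquad v^j=(w_j,\,w_j,\,w-2jM).
\]
Set $B_{xj}=0$ for $x\ge m$. For $0\le x\le d$ define
\[
s_j(x)=\frac{B_{xj}-(x+\frac d2)^2}{2w_j},\qquad
e_j(x)=\begin{cases}
\dfrac{2x^2+d\,s_j(x)-A_{xj}}{d-2x} & x<m,\\[2mm]
0 & x\ge m,\end{cases}
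\]
and let
\begin{gather*}
\delta_1(w_j+x)=s_j(x)+e_j(x),\qquad \delta_2(w_j+d-x)=s_j(x)-e_j(x),\\
\delta_3(w-2jM)=-\frac{M^2+6j^2M^2+3djM}{w-2jM}.
\end{gather*}
All other values of $\delta_1,\delta_2,\delta_3$ are zero. Thus
$\delta_1$ and $\delta_2$ vanish outside the intervals
$I_j=[w_j,w_j+d]$. Consecutive intervals are at distance $M-d>M/2$, so
the definitions do not conflict.

We have $|s_j(x)|\le d^2/w\le1/d^2$. Hence $d|s_j(x)|\le\frac14$ and
$|e_j(x)|\le2m^2/(d/2)=4m^2/d\le\frac14$. It follows that
$|\delta_1|,|\delta_2|\le5m^2/d\le1/E$. Also
$|\delta_3|\le6n^2M^2/(w/2)\le1/E$. So the costs are $(1/E)$-linear, and
the claims on size and running time are immediate from the formulas. In
every profile,
\begin{equation}\label{error}
\bigl|v_1\delta_1(p_1+v_1)+v_2\delta_2(p_2+v_2)\bigr|
\le9w\cdot\frac{5m^2}{d}\le\frac{M^2}{10}.
\end{equation}

For any $v$ write $u=v-v^0$, where $v^0=(4w,4w,w)$. Since
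$u_1+u_2+u_3=0$, expanding $K_2$ gives
\begin{equation}\label{expand}
K_2(p,v)=Q(p)+\|u\|^2+u\cdot(p_1+2d,\,p_2,\,p_3)
+\sum_{r}v_r\delta_r(p_r+v_r),
\end{equation}
where $Q(p)=39w^2+8dw+4w(p_1+p_2)+wp_3$ and the norm is Euclidean. The
inner product is at least $-3d\|u\|$. The last sum is at most
$9w/E\le3w$ in absolute value.

\step{Round 1: delete all $v$ with $v_2>5w$.} Here $\|u\|>w$, so for every $p$
\[
K_2(p,v)>Q(p)+w(w-3d)-3w>Q(p)+3w\ge K_2(p,v^0).
\]

\step{Round 2: delete all $p$ with $p_3>0$.} Move one sub agent of
coalition 1 from resource 3 to resource 2. Ignoring the $\delta_r$, the
change in $K_1$ is
\[
(v_2+2p_2+1)-(v_3+2p_3-1+6w)\le2d-w.
\]
The $\delta_r$ add at most $2d/E\le d$. As $w>3d$, the move is a strict
improvement against every remaining $v$.

\step{Round 3: delete all $v$ other than $v^0,\ldots,v^{n-1}$.} Now
$p=(y,d-y,0)$ with $0\le y\le d$, and $Q(p)$ is the constant
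$Q=39w^2+12dw$. Put
\[
g_y=Q-M^2-(y+\tfrac d2)^2.
\]
Suppose first that $v_3=w-2jM$ for some column $j$, so that
$(v_1,v_2)=(w_j+z,w_j-z)$ for an integer $z$. Coalition 2 pays
$(w-2jM)(7w-2jM)-M^2-6j^2M^2-3djM$ on resource 3. Adding (\ref{large})
with $W=w_j$ we obtain
\begin{equation}\label{well}
K_2(p,v)=g_y+z^2+\bigl[(x+\tfrac d2)^2+2w_js+2ze\bigr],\qquad x=y+z.
\end{equation}
If $0\le x\le d$, the bracket equals $B_{xj}+2z\,e_j(x)$. In particular,
\begin{equation}\label{column}
K_2(p,v^j)=g_y+B_{yj}\le g_y+\tfrac14 .
\end{equation}
We claim that every other strategy costs at least $g_y+\frac12$, whatever
$y$ is, and so is dominated by $v^0$. There are four cases.
\begin{itemize}
\item $1\le|z|\le M/2$ and $0\le x\le d$. By (\ref{well}),
$K_2\ge g_y+z^2-|z|/2\ge g_y+\frac12$.
\item $1\le|z|\le M/2$ and $x\notin[0,d]$. The loads $w_j+x$ and
$w_j+d-x$ lie outside $I_j$ and within $M/2$ of it, so they lie in none
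of the intervals. Thus $s=e=0$ and $K_2\ge g_y+1$.
\item $|z|>M/2$. The term $2w_js+2ze$ is the one bounded in
(\ref{error}). So $K_2\ge g_y+M^2/4-M^2/10>g_y+1$.
\item $v_3$ is not of the form $w-2jM$ for a column $j$. Then
$\delta_3(v_3)=0$, and (\ref{error}) and (\ref{expand}) give
$K_2\ge Q-\frac94d^2-\frac1{10}M^2>Q-M^2+1\ge g_y+1$.
\end{itemize}

\step{Round 4: delete all $(y,d-y,0)$ with $y\ge m$.} By (\ref{small})
with $W=w_j$ and $z=0$,
\[
K_1(p,v^j)=f_j+2y^2+d\,s_j(y)-(d-2y)e_j(y),\qquad f_j=dw_j+d^2.
\]
For $y<m$ this equals $f_j+A_{yj}\le f_j+\frac14$. For $y\ge m$ it is at
least $f_j+2-\frac14$, so these strategies are dominated by $p^0$.

In the remaining game $K_1(p^i,v^j)=A_{ij}+f_j$ and, by (\ref{column}),
$K_2(p^i,v^j)=B_{ij}+g_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nottwo}]
With one resource each coalition has only one strategy, so assume there
are two. Describe strategies by the numbers $y$ and $z$ of sub agents
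that coalitions 1 and 2 place on resource 1. Let $N=d+D$ and $x=y+z$.
Set $P_r(0)=P_r(1)-1$, which affects no payment. The function
$\Lambda(x)=P_1(x)-P_2(N-x)$ is strictly increasing, and
\[
K_1=H(x)-z\Lambda(x),\qquad\text{where } H(x)=x\Lambda(x)+dP_2(N-x).
\]

We use a monotonicity argument familiar from Cournot oligopoly (see, e.g.,
\cite{AL}). Let $z<z'$, let $y$ be a best reply to $z$, and let $y'$ be a
best reply to $z'$. We claim that $x=y+z$ is at most $x'=y'+z'$.
Otherwise $x'-z$ and $x-z'$ lie between $y'$ and $y$, so both are
strategies of coalition 1. Optimality gives
\[
H(x)-z\Lambda(x)\le H(x')-z\Lambda(x'),\qquad
H(x')-z'\Lambda(x')\le H(x)-z'\Lambda(x).
\]
Adding these yields $(z'-z)(\Lambda(x)-\Lambda(x'))\le0$, contradicting
$x>x'$. The claim holds equally with the coalitions exchanged.

A CCG representing $(A,B)$ would have strategies $y_1<y_2$ and
$z_1<z_2<z_3$ forming six pure equilibria. The claim for coalition 1
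gives $y_2+z_1\le y_1+z_2$. The claim for coalition 2 gives
$z_3+y_1\le z_1+y_2$. Together they give $z_3\le z_2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{concave}]
\step{A game with ties.} There is one resource for each row
$r=0,\ldots,m-1$, and one further resource $*$. Let $L=2mn$ and
$\beta=2(L+2)^2$. Choose an integer $w>4n$ so large that
\begin{equation}\label{bigw}
(w/2-2n)^2-(w+2n)>L\beta,\qquad 2w-\beta>3w/2+1.
\end{equation}
Let $d=1$ and $D=m(w+2n)$. The strategy $v^j$ places $t_j=w+2j$ sub
agents on each row resource and $\ell_j=L-2mj$ on $*$. Note that
$2\le\ell_j\le L$.

To begin with, let $P_r(\ell)=\ell$ on the row resources. Let
\[
\pi(\ell)=\frac{2D+1-\ell}{m}-\frac{\beta}{\ell}.
\]
The increments $\pi(\ell+1)-\pi(\ell)=\frac{\beta}{\ell(\ell+1)}-\frac1m$
decrease strictly, and lie in $[1,\beta]$ for $\ell\le L+1$. Let
$P_*=\pi$ up to $L+2$, and continue it linearly with its last increment.
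Then $P_*$ is concave and strictly increasing, $P_*\ge\pi$, and
$P_*(1)\ge2w-\beta>0$. Any sufficiently small change of its values at
loads $\ell\le L$ keeps it concave.

For a strategy $v$ let $T=D-v_*$, and put $C=(D^2+D)/m-\beta$. Since
$\ell\pi(\ell)=C-\bigl((D-\ell)^2+(D-\ell)\bigr)/m$, we have
\begin{equation}\label{star}
v_*P_*(v_*)\ge C-\frac{T^2+T}{m},
\end{equation}
with equality when $v_*=\ell_j$. For $v_*=0$ this reads $0\ge-\beta$.
Sums over $r$ below run over the row resources. The game has three
properties.

\begin{enumerate}
\item Every $v$ with $v_0>3w/2$ is strictly dominated by $v^0$. Indeed,
the singleton can only raise costs, so (\ref{star}) and $T/m\le w+2n$ give
\[
K_2\ge C+\sum_r(v_r-T/m)^2-T/m\ge C+(w/2-2n)^2-(w+2n)>C+L\beta.
\]
On the other hand, $v^0$ costs $C$ if the singleton is on a row resource,
and at most $C+L\beta$ if it is on $*$.

\item Once these strategies are deleted, resource $0$ strictly dominates
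$*$ for the singleton, by the second inequality in (\ref{bigw}).

\item Let the singleton be on row resource $i$. Then $K_2\ge C$ for all
$v$, and among the strategies with $v_*=\ell_j$ equality holds exactly
for $v^j$. To see this write $T=mt+q$ with $0\le q<m$, and $u_r=v_r-t$.
Then $\sum_ru_r=q$, and (\ref{star}) gives
\[
K_2-C\ge\sum_ru_r^2+u_i-\frac{q(q+1)}m
=u_i^2+\sum_{r\ne i}(u_r^2-u_r)+q\Bigl(1-\frac{q+1}m\Bigr)\ge0 .
\]
If $v_*=\ell_j$, the first inequality is an equality and $q=0$. The
expression then vanishes only if $u_i=0$ and all other $u_r$ are $0$ or
$1$. As they sum to zero, this means $v=v^j$.
\end{enumerate}

\step{Breaking the ties.} Lower each $P_*(\ell_j)$ by $\tau/\ell_j$,
where $\tau>0$ is small. Properties 1 and 2 persist. By property 3, each
$v^j$ now costs $C-\tau$ against every row resource, and every other
strategy costs strictly more. So three rounds of strict domination leave
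exactly the row resources and $v^0,\ldots,v^{n-1}$. These dominations,
positivity, monotonicity, and the strict concavity of $P_*$ on
$\{1,\ldots,L+2\}$ amount to finitely many strict inequalities. They
survive all sufficiently small further changes.

\step{Inserting $A$ and $B$.} Replace the cost of row resource $r$ by
$\ell-\kappa\ell^2+\delta_r(\ell)$, where
\[
\delta_r(t_j+1)=\alpha A_{rj},\qquad
\delta_r(t_j)=\alpha A_{rj}-\alpha B_{rj}/t_j,
\]
and $\delta_r=0$ elsewhere. The $2n$ loads involved are distinct. At the
profile $(i,v^j)$ the singleton pays
$\alpha A_{ij}+t_j+1-\kappa(t_j+1)^2$. Coalition 2 pays
$C-\tau+\alpha B_{ij}+\gamma_j$, where
\[
\gamma_j=t_j\Bigl(\sum_r\delta_r(t_j)-\kappa(m-1)t_j^2-\kappa(t_j+1)^2\Bigr)
\]
does not depend on $i$. Remove this term by subtracting $\gamma_j/\ell_j$
from $P_*(\ell_j)$.

All these changes tend to zero with $\kappa$ and $\alpha$. The second
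differences of the row costs are $-2\kappa+O(\alpha)$. Taking first
$\kappa>0$ and then $\alpha>0$ small enough therefore keeps all costs
concave and preserves the strict inequalities above. The resulting CCG
represents $(A,B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
\step{Twins.} Let $y_0=m-\frac12$ and $k_0=n-\frac12$. For integers
$0\le y<2m$ and $0\le k<2n$, the \emph{twin} of $y$ is $2y_0-y$ and the
twin of $k$ is $2k_0-k$. Twins share the row $i(y)=\min\{y,2y_0-y\}$ or
the column $j(k)=\min\{k,2k_0-k\}$. Put
\[
\hat B_{yk}=B_{i(y)j(k)},\qquad
\hat A_{yk}=A_{i(y)j(k)}+
\begin{cases}\frac14 & (y-y_0)(k-k_0)>0,\\ 0&\text{otherwise.}\end{cases}
\]

\step{The game.} Let
\[
M=16m,\qquad Z=2nM,\qquad d=100EZ^3,\qquad w=d^4,\qquad D=2w.
\]
The costs are (\ref{costs}), with $\delta_1(w+x)=s(x)+e(x)$ and
$\delta_2(w+d-x)=s(x)-e(x)$ for functions $s,e$ defined below. Write
strategies as $(y,d-y)$ and $(w+z,w-z)$, let $x=y+z$, and abbreviate
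\[
U(x)=x^2+d\,s(x)-d\,e(x),\qquad V(x)=(x+\tfrac d2)^2+2w\,s(x).
\]
Since $2yx=y^2+x^2-z^2$, Lemma \ref{pair} gives
\begin{equation}\label{UV}
K_1=F(z)+y^2+U(x)+2y\,e(x),\qquad K_2=G(y)+z^2+V(x)+2z\,e(x),
\end{equation}
where $F(z)=dw+d^2-dz-z^2$ and $G(y)=2w^2+3dw-(y+\frac d2)^2$. Let
\[
\varphi(x)=\min_{0\le k<2n}\bigl[k^2M^2-2kM(x-y_0)\bigr].
\]
Note that $\varphi\le0$, and that $\varphi(x)\ge-4Zd$ for $0\le x\le2d$.
We define $s$ and $e$ on three ranges.
\begin{itemize}
\item For $x<0$ and $x>2d$ let $s(x)=e(x)=0$. Then $V(x)\ge0\ge\varphi(x)$.
\item For $Z\le x\le2d$ let $e(x)=0$, and choose $s(x)$ so that
$V(x)=\varphi(x)$.
\item For $0\le x<Z$ write $x=kM+\rho$ with $0\le\rho<M$. Let
$(a,b)=(\hat A_{\rho k}-\rho^2,\hat B_{\rho k})$ if $\rho<2m$, and
$(a,b)=(0,0)$ otherwise. Choose $s(x),e(x)$ so that
\begin{equation}\label{system}
U(x)+2\rho\,e(x)=a,\qquad V(x)+2kM\,e(x)=\varphi(x)+b.
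\end{equation}
\end{itemize}
System (\ref{system}) reads $ds-(d-2\rho)e=a'$ and $2ws+2kMe=b'$, where
$a'=a-x^2$ and $b'=\varphi(x)+b-(x+\frac d2)^2$. Here $|a'|\le2Z^2$ and
$|b'|\le7d^2$. The determinant is $\Delta=2kMd+2w(d-2\rho)\ge wd$. So
there is a unique solution, and
\[
|s|=\frac{|2kMa'+(d-2\rho)b'|}{\Delta}\le\frac8{d^2},\qquad
|e|=\frac{|db'-2wa'|}{\Delta}\le\frac{5Z^2}{d}=\frac1{20EZ}.
\]
These bounds hold on the other two ranges too. Hence the costs are
$(1/E)$-linear, and $2Z|e(x)|\le\frac1{30}$ for all $x$. The claims on
size and running time are again immediate.

\step{A test for domination.} Put
\[
\psi(y,z)=z^2+\varphi(y+z)
=\min_{0\le k<2n}\bigl[(z-kM)^2-2kM(y-y_0)\bigr].
\]
Given $z$, let $z^*=k^*M$ be a nearest point of
$\{0,M,\ldots,(2n-1)M\}$, and let $t=|z-z^*|$. By construction
$V-\varphi\ge-\frac1{30}$ everywhere, and
$V-\varphi\le\frac14+\frac1{30}$ on $[0,2d]$. Moreover $|z|\le Z+t$ and
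$0\le y+z^*\le2d$. For $t\ge1$, (\ref{UV}) therefore gives
\[
K_2(y,z)\ge G(y)+\psi(y,z)-\tfrac t{10},\qquad
K_2(y,z^*)\le G(y)+\psi(y,z^*)+\tfrac13 .
\]
So $z\ne z^*$ is strictly dominated by $z^*$ as soon as
\begin{equation}\label{test}
\psi(y,z)\ge\psi(y,z^*)+t\qquad\text{for all remaining }y.
\end{equation}

\step{Round 1: delete all $z<0$ and all $z>(2n-1)M$.} For such $z$ we have
$|z-kM|=|z^*-kM|+t$ for every $k$, which implies (\ref{test}).

\step{Round 2: delete all $y\ge2m$.} For $y=0$ we now have $0\le x<Z$, so
(\ref{system}) gives $K_1-F(z)=U(z)\le\frac12+\frac1{30}$. For every $x$
we have $U(x)\ge-(2m-1)^2-\frac1{30}$. This follows from (\ref{system})
when $0\le x<Z$, and from $U(x)=x^2+d\,s(x)$ otherwise. So for $y\ge2m$,
\[
K_1-F(z)\ge y^2-(y-1)^2-\tfrac1{30}-\tfrac y{30}>2,
\]
and $y$ is dominated by $0$.

\step{Round 3: delete all $z$ that are not multiples of $M$.} Now
$|y-y_0|<m=M/16$ and $t\le M/2$. The term $k^*$ of the minimum $\psi$
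equals $t^2-2k^*M(y-y_0)$. If $q=|k-k^*|\ge1$ then $|z-kM|\ge qM/2$, so
the term $k$ exceeds $-2k^*M(y-y_0)$ by at least
\[
q^2M^2/4-qM^2/8\ge M^2/8>t.
\]
Hence $\psi(y,z)\ge t-2k^*M(y-y_0)$, with equality if $t=0$. This proves
(\ref{test}).

\step{The equilibria.} The strategies left are $0\le y<2m$ and $z=kM$
with $0\le k<2n$. For these $\rho=y$, so (\ref{UV}), (\ref{system}) and
the value of $\psi$ just found give $K_1=F(kM)+\hat A_{yk}$ and
$K_2=G(y)-2kM(y-y_0)+\hat B_{yk}$. Up to terms that depend only on the
opponent's strategy, the coalitions thus pay
\[
\hat A_{yk}\qquad\text{and}\qquad \hat B_{yk}-2M(k-k_0)(y-y_0).
\]
Map $y$ to the row $i(y)$ and $kM$ to the column $j(k)$. Map the deleted
strategies to row or column $0$.

Take a Nash equilibrium. Let $\mu$ be the mean of $y-y_0$, and let $\nu$
be the probability that $k>k_0$. If $\nu>\frac12$, every $y>y_0$ is
strictly worse than its twin, so $\mu<0$. Likewise $\nu<\frac12$ implies
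$\mu>0$. If $\mu>0$, every $k<k_0$ is strictly worse than its twin, so
$\nu=1$. Likewise $\mu<0$ implies $\nu=0$. The only consistent
possibility is $\mu=0$ and $\nu=\frac12$.

Now consider any mixed profile of the remaining game with $\mu=0$ and
$\nu=\frac12$. Up to additive constants, the expected cost of $y$ is that
of row $i(y)$ in $(A,B)$ against the image of coalition 2's strategy, and
the expected cost of $k$ is that of column $j(k)$ against the image of
coalition 1's strategy. Such a profile is therefore an equilibrium if and
only if its image is one. So every equilibrium of the CCG maps to an
equilibrium of $(A,B)$. Conversely, take an equilibrium of $(A,B)$ and
divide each probability equally between the two twins. This gives $\mu=0$
and $\nu=\frac12$, and hence an equilibrium of the CCG with the required
image.
\end{proof}

\end{document}
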